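\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rl}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{On the Arrow--Hurwicz differential system: optimal decay rates\\
and the exact smoothness threshold for strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

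\begin{document}
\maketitle

\begin{abstract}
We study the Arrow--Hurwicz differential system for minimizing a strongly convex function under a linear constraint in real Hilbert spaces, with no assumption on the range of the constraint operator. For a gradient that is Lipschitz continuous on bounded sets, Niederl\"ander proved that the solutions converge weakly and that the primal-dual gap and the velocity are $o(1/\sqrt t)$. We improve both rates to $o(1/t)$, which is optimal, and we do so without any smoothness. We then show that under his hypotheses the convergence is strong. More generally, a modulus of continuity $\omega$ of the gradient guarantees strong convergence if and only if
\[
\int_0^1\frac{\mathrm dr}{r\log^2(\omega(r)/r)}=+\infty .
\]
Thus Lipschitz and log-Lipschitz gradients suffice, whereas no H\"older exponent below one does. The results carry over to structured minimization problems.
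\end{abstract}

\noindent\textbf{AMS classification:} 37N40; 47H05; 47J35; 90C25

\section{Introduction}\label{sec1}
Let $X$ and $Y$ be real Hilbert spaces. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and the norm of $X$, of $Y$, and of their Hilbert product. We are concerned with the problem
\begin{equation}\tag{P}\label{P}
\inf\,\{f(x)\mid Ax=b\},
\end{equation}
in which $f:X\to\rl\cup\{+\infty\}$ is proper, lower semicontinuous and strongly convex, $A:X\to Y$ is a bounded linear operator, and $b\in Y$. Its Lagrangian is
\[
L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}.
\]
A pair $(\xi,\eta)$ is a saddle point of $L$ exactly when $A\xi=b$ and $-A^*\eta\in\partial f(\xi)$. The set of these pairs is written $S\times M$. If it is non-empty, then $S$ consists of the unique minimizer of \eqref{P}.

The differential system of Arrow and Hurwicz \cite{AHU} descends $L$ in $x$ and ascends it in $\lambda$:
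\begin{equation}\tag{AH}\label{AH}
\begin{cases}
\dot x+\partial f(x)+A^*\lambda\ni0,\\
\dot\lambda+b-Ax=0.
\end{cases}
\end{equation}
With $z=(x,\lambda)$ it reads $\dot z+T(z)\ni0$. Here $T(x,\lambda)=(\partial f(x)+A^*\lambda,\,b-Ax)$ is maximally monotone, and its set of zeros is $S\times M$.

\subsection{Preliminary facts}
Well-posedness of \eqref{AH} belongs to the theory of contraction semigroups; see Br\'ezis \cite{Brezis}. Stability was studied by Venets \cite{Venets} and by Fl\aa m and Ben-Israel \cite{FB}, who recorded the `Lagrangian identity'
\begin{equation}\label{lagid}
\ddt L(x(t),\lambda(t))=\norm{\dot\lambda(t)}^2-\norm{\dot x(t)}^2 .
\end{equation}
The work closest to ours is that of Niederl\"ander \cite{N}. Suppose that $f$ is strongly convex and differentiable, that $\nabla f$ is Lipschitz continuous on bounded sets, and that $(\xi,\eta)\in S\times M$. He deduced from \eqref{lagid} that
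\begin{equation}\label{old}
L(x(t),\eta)-L(\xi,\lambda(t))=o\Big(\frac1{\sqrt t}\Big),\qquad
\norm{\dot z(t)}=o\Big(\frac1{\sqrt t}\Big),\qquad
z(t)\rightharpoonup\proj_{S\times M}z(0)
\end{equation}
as $t\to+\infty$; see \cite[Theorem 3.1, Corollary 3.3]{N}. He obtained the rate $o(1/t)$ for the gap when $A$ or $A^*$ is bounded from below, and strong convergence of $z(t)$ when $A^*$ is bounded from below \cite[Corollary 3.4, Proposition 3.5]{N}.

Each of these extra conditions forces $A$ to have closed range. The exponential estimates of \cite[Section 4]{N}, of Qu and Li \cite{QL}, and of Ozaslan et al.\ \cite{OPJ} also concern operators with closed range. This excludes, for instance, every compact operator of infinite rank. Other authors obtain strong convergence or fast non-ergodic rates by changing the dynamics, through Tikhonov terms (Battahi et al.\ \cite{BCNR}), preconditioning (Apidopoulos et al.\ \cite{AMPV}), or inertia and time scaling (Zhang et al.\ \cite{ZXH}). For \eqref{AH} itself and a general operator $A$, we know of no improvement of \eqref{old}.

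The steepest descent flow of a convex function with a minimizer is a useful point of comparison. Its velocity and its excess value are $O(1/t)$ \cite{Brezis}. Its trajectories converge weakly, and strongly if the function is even (Bruck \cite{Bruck}), but not strongly in general (Baillon \cite{Baillon}). The operator $T$ is not a subdifferential when $A\ne0$, so these facts do not apply to \eqref{AH}.

\subsection{Presentation of the results}
Our first result, Theorem \ref{th:rates}, doubles both exponents in \eqref{old} and removes the smoothness assumption. As soon as a saddle point $(\xi,\eta)$ exists,
\[
L(x(t),\eta)-L(\xi,\lambda(t))=o\Big(\frac1t\Big),\qquad
\norm{\dot z(t)}=o\Big(\frac1t\Big)\qquad\text{as }t\to+\infty .
\]
The constraint violation and the errors in the primal and dual values decay at the same rate. Moreover, the velocity falls below $\varepsilon$ within time $R/\varepsilon+O(\log(1/\varepsilon))$, where $R=\dist(z(0),S\times M)$. The two displayed rates and the leading term $R/\varepsilon$ are optimal.

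Our second result determines how much smoothness is needed for strong convergence. By a \emph{modulus} we mean a continuous concave function $\omega:[0,+\infty)\to[0,+\infty)$ with $\omega(0)=0$ and $\omega(r)\ge2r$. The last requirement is a normalization, met by adding $2r$. A modulus is an increasing bijection, and $\omega(r)/r$ is non-increasing. Consider the Osgood-type condition
\begin{equation}\tag{O}\label{O}
\int_0^1\frac{\mathrm dr}{r\log^2(\omega(r)/r)}=+\infty .
\end{equation}
Theorems \ref{th:strong} and \ref{th:counter} establish the following alternative for every modulus $\omega$.
\begin{itemize}
\item If \eqref{O} holds, a saddle point $(\xi,\eta)$ exists, and $\norm{\nabla f(x)-\nabla f(\xi)}=O(\omega(\norm{x-\xi}))$ as $x\to\xi$, then every solution of \eqref{AH} converges strongly, whatever $A$ is.
\item If \eqref{O} fails, then there is a problem \eqref{P} with a unique saddle point and with $\norm{\nabla f(x)-\nabla f(x')}\le\gamma\,\omega(\norm{x-x'})$ on all of $X$, for some $\gamma>0$, such that a solution of \eqref{AH} does not converge strongly.
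\end{itemize}
The choice $\omega(r)=2r$ shows that the convergence in \eqref{old} is strong under the original hypotheses. If $\omega(r)=r\exp(\log^\nu(1/r))$ near zero, with $0<\nu<1$, then strong convergence is guaranteed exactly when $\nu\le1/2$.

\subsection{Organization}
Section \ref{sec2} collects the properties of an energy function. Section \ref{sec3} contains the decay rates and the sufficiency of \eqref{O}, and Section \ref{sec4} proves its necessity. Structured problems are treated in Section \ref{sec5}. The examples of Section \ref{sec6} show that the rates are optimal.

\section{Basic properties}\label{sec2}
Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] $f:X\to\rl\cup\{+\infty\}$ is proper and lower semicontinuous, and $f-\frac\alpha2\norm{\cdot}^2$ is convex for some $\alpha>0$.
\item[(A2)] $A:X\to Y$ is linear and bounded, and $b\in A(\dom f)$.
\end{itemize}
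Problem \eqref{P} then has a unique minimizer, which we always call $\xi$.

By \cite[Theorem 3.1]{Brezis}, each $z_0=(x_0,\lambda_0)\in\dom\partial f\times Y$ is the initial value of a unique Lipschitz continuous function $z=(x,\lambda):[0,+\infty)\to X\times Y$ that satisfies \eqref{AH} almost everywhere. We call it a \emph{solution}. Its right derivative, denoted by $\dot z$, exists and satisfies \eqref{AH} at every $t\ge0$. If $f$ is continuously differentiable, then so is $z$. Along a solution we set
\[
g=-\dot x-A^*\lambda\in\partial f(x),\qquad V=\norm{\dot z}^2,\qquad
E=f(\xi)-L(x,\lambda)+\frac V\alpha .
\]
For smooth $f$, the function $E$ and the relations \eqref{Vdec}--\eqref{Eid} below occur in essence in the proof of \cite[Theorem 3.1]{N}. We verify them under (A1) and (A2).

\begin{lemma}\label{lm:energy}
Let $z$ be a solution of \eqref{AH}. For $0\le s\le t$,
\begin{align}
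V(t)+2\alpha\int_s^t\norm{\dot x(\tau)}^2\dd\tau&\le V(s),\label{Vdec}\\
E(t)+\int_s^tV(\tau)\dd\tau&\le E(s).\label{Edec}
\end{align}
With $\Delta=f(\xi)-f(x)-\ip{g}{\xi-x}$, we also have at all times
\begin{gather}
E=\Delta+\ip{\dot x}{x-\xi}+\frac V\alpha,\label{Eid}\\
E\ge\max\Big\{\frac V{2\alpha},\ \frac\alpha4\norm{x-\xi}^2\Big\}.\label{Elow}
\end{gather}
\end{lemma}
\begin{proof}
Let $h>0$. Since $\partial f$ is $\alpha$-strongly monotone and the terms containing $A$ cancel,
\[
\ddt\norm{z(t+h)-z(t)}^2\le-2\alpha\norm{x(t+h)-x(t)}^2\quad\text{a.e.}
\]
Integrate over $[s,t]$, divide by $h^2$, and let $h\downarrow0$. Dominated convergence gives \eqref{Vdec}.

The function $g$ is locally bounded, and
\[
\ip{g(s)}{x(t)-x(s)}\le f(x(t))-f(x(s))\le\ip{g(t)}{x(t)-x(s)}.
\]
Hence $f\circ x$ is locally Lipschitz. As $s\mapsto f(x(s))-\ip{g(t)}{x(s)}$ is minimal at $s=t$, the derivative of $f\circ x$ equals $\ip{g}{\dot x}$ almost everywhere. Therefore \eqref{lagid} holds almost everywhere. Together with \eqref{Vdec} it yields
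\[
E(t)-E(s)\le\int_s^t\big(\norm{\dot x}^2-\norm{\dot\lambda}^2-2\norm{\dot x}^2\big)\dd\tau,
\]
which is \eqref{Edec}.

Since $A\xi=b$, we have $\ip{\lambda}{Ax-b}=-\ip{g+\dot x}{x-\xi}$, and \eqref{Eid} follows. Put $r=\norm{x-\xi}$. Strong convexity gives $\Delta\ge\alpha r^2/2$, so that $E\ge\alpha r^2/2-r\sqrt V+V/\alpha$. Both bounds in \eqref{Elow} now follow from Young's inequality.
\end{proof}

We shall repeatedly use that a non-negative, non-increasing, integrable function on $[0,+\infty)$ is $o(1/t)$. A first consequence is that the velocity estimate in \eqref{old} needs no Lagrange multiplier.

\begin{proposition}\label{pr:nomult}
Let $z$ be a solution of \eqref{AH}, where $S\times M$ may be empty. As $t\to+\infty$, we have $\norm{\dot z(t)}=o(1/\sqrt t)$, $E(t)\to0$, and $x(t)\to\xi$ strongly.
\end{proposition}
\begin{proof}
By Lemma \ref{lm:energy}, $V$ is non-increasing and integrable, $x$ is bounded, and $E$ decreases to some $E_\infty\ge0$. Thus $V(t)=o(1/t)$, and in particular $Ax(t)-b\to0$. Every weak sequential cluster point of $x(t)$ is therefore feasible, and weak lower semicontinuity gives $\liminf f(x(t))\ge f(\xi)$. Now
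\[
\frac12\ddt\norm{\lambda}^2=L(x,\lambda)-f(x)=f(\xi)-f(x)+\frac V\alpha-E
\]
has upper limit at most $-E_\infty$. Since $\norm\lambda^2\ge0$, we must have $E_\infty=0$. The last claim follows from \eqref{Elow}.
\end{proof}

\section{Convergence in the strongly monotone case}\label{sec3}
We now add the assumption
\begin{itemize}
\item[(A3)] $S\times M$ is non-empty.
\end{itemize}

\subsection{Decay rates and weak convergence}
The gain over \eqref{old} comes from the fact that, under (A3), the energy $E$ is itself integrable.

\begin{theorem}\label{th:rates}
Assume {\rm(A1)--(A3)}, let $z=(x,\lambda)$ be a solution of \eqref{AH}, and put $R=\dist(z_0,S\times M)$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{integral}
\int_0^\infty t\norm{\dot z(t)}^2\dd t\le\int_0^\infty E(t)\dd t\le\frac{R^2}2+\frac{3E(0)}{2\alpha}.
\end{equation}
\item[(ii)] For every $\eta\in M$, as $t\to+\infty$,
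\[
L(x(t),\eta)-L(\xi,\lambda(t))=o\Big(\frac1t\Big),\qquad
\norm{\dot z(t)}=o\Big(\frac1t\Big).
\]
The quantities $\norm{Ax(t)-b}$, $|f(x(t))-f(\xi)|$, $\norm{x(t)-\xi}^2$ and $f(\xi)-\inf_XL(\cdot,\lambda(t))$ are $o(1/t)$ as well.
\item[(iii)] If $\norm{\dot z(t)}\ge\varepsilon>0$, then
\begin{equation}\label{time}
t\le\frac R\varepsilon+\frac3{2\alpha}\log\frac{2\alpha E(0)}{\varepsilon^2}.
\end{equation}
\item[(iv)] $z(t)$ converges weakly to a point of $S\times M$.
\end{itemize}
\end{theorem}
\begin{proof}
For $\eta\in M$, define
\begin{align*}
\Gamma&=L(x,\eta)-L(\xi,\lambda)=f(x)-f(\xi)+\ip{A^*\eta}{x-\xi},\\
D&=-\ip{\dot z}{z-(\xi,\eta)}=\ip{g+A^*\eta}{x-\xi}=\Delta+\Gamma .
\end{align*}
Since $-A^*\eta\in\partial f(\xi)$, we have $D\ge\Gamma\ge\frac\alpha2\norm{x-\xi}^2$. Hence $\norm{z(t)-(\xi,\eta)}$ is non-increasing, and
\begin{equation}\label{Dint}
\int_0^\infty D\dd t\le\frac12\norm{z_0-(\xi,\eta)}^2 .
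\end{equation}
Furthermore, by \eqref{Eid},
\begin{equation}\label{key}
E\le D-\frac\alpha2\norm{x-\xi}^2+\norm{\dot x}\norm{x-\xi}+\frac V\alpha\le D+\frac3{2\alpha}V .
\end{equation}
In (i) and (iii) we take $(\xi,\eta)=\proj_{S\times M}z_0$, so that the right-hand side of \eqref{Dint} is $R^2/2$.

(i) By \eqref{Edec} and $E\ge0$, we have $\int_s^\infty V\le E(s)$. Integration in $s$ gives the first inequality. The second follows from \eqref{key}, \eqref{Dint} and $\int_0^\infty V\le E(0)$.

(ii) The function $E$ is non-increasing and integrable, so $E(t)=o(1/t)$. Because $V$ is non-increasing,
\[
\frac t2V(t)\le\int_{t/2}^tV\dd\tau\le E(t/2)=o\Big(\frac1t\Big).
\]
Thus $\norm{Ax(t)-b}\le\norm{\dot z(t)}=o(1/t)$, and
\[
\frac\alpha2\norm{x(t)-\xi}^2\le\Gamma(t)\le D(t)\le\norm{z_0-(\xi,\eta)}\,\norm{\dot z(t)}=o\Big(\frac1t\Big).
\]
The estimate for the primal value follows from $f(x)-f(\xi)=\Gamma-\ip{\eta}{Ax-b}$. Finally, $-\dot x$ is a subgradient at $x$ of the $\alpha$-strongly convex function $L(\cdot,\lambda)$. Hence $\inf_XL(\cdot,\lambda)\ge L(x,\lambda)-\norm{\dot x}^2/(2\alpha)$, and so $0\le f(\xi)-\inf_XL(\cdot,\lambda)\le E$.

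(iii) We have $V\ge\varepsilon^2$ on $[0,t]$. By Lemma \ref{lm:energy},
\[
E(t)\ge\frac{\varepsilon^2}{2\alpha},\qquad E(s)\ge\varepsilon^2(t-s)\quad(0\le s\le t).
\]
On $[0,t]$ put $\chi=\min\{1,D/E\}\in[0,1]$, and let $m=\int_0^t\chi$. By \eqref{Dint},
\[
\frac{R^2}2\ge\int_0^t\chi E\dd s\ge\varepsilon^2\int_0^t\chi(s)\int_s^t\chi(\tau)\dd\tau\dd s=\frac{\varepsilon^2m^2}2,
\]
so $m\le R/\varepsilon$. On the other hand, \eqref{key} and \eqref{Edec} give
\[
1-\chi\le\frac3{2\alpha}\frac VE\le-\frac3{2\alpha}(\log E)'\quad\text{a.e. on }[0,t].
\]
Since $\log E$ is non-increasing, integration yields $t-m\le\frac3{2\alpha}\log(E(0)/E(t))$. This proves \eqref{time}.

(iv) We have $-\dot z(t)\in T(z(t))$ and $\dot z(t)\to0$. The graph of $T$ is sequentially weak-strong closed, so every weak sequential cluster point of $z(t)$ lies in $S\times M$. The distance from $z(t)$ to each point of $S\times M$ converges, and Opial's lemma \cite{Opial} applies.
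\end{proof}

\begin{remark}
By \eqref{key}, $E(0)\le R\norm{\dot z(0)}+\frac3{2\alpha}\norm{\dot z(0)}^2$. The bounds \eqref{integral} and \eqref{time} thus depend on the problem only through $\alpha$, $R$ and the initial velocity.
\end{remark}

\subsection{Strong convergence}
The primal variable converges strongly, so only the multiplier is in question. We show that its errors at two well separated times are almost orthogonal. If the error does not tend to zero, it must therefore keep turning, and \eqref{integral} limits how often it can do so.

\begin{theorem}\label{th:strong}
Assume {\rm(A1)--(A3)} and let $\omega$ be a modulus satisfying \eqref{O}. Suppose that $f$ is differentiable near $\xi$ and that, for some $\gamma>0$,
\begin{equation}\label{calm}
\norm{\nabla f(x)-\nabla f(\xi)}\le\gamma\,\omega(\norm{x-\xi})\quad\text{for all $x$ near $\xi$.}
\end{equation}
Then every solution of \eqref{AH} converges strongly to $\proj_{S\times M}z_0$ as $t\to+\infty$.
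\end{theorem}
\begin{proof}
Let $(\xi,\bar\lambda)$ be the weak limit. We identify it as in \cite[Corollary 3.3]{N}. Differentiability at $\xi$ gives $M=\bar\lambda+\ker A^*$. Also $\lambda(t)-\lambda_0\in A(X)$ for all $t$, so $\bar\lambda-\lambda_0\perp\ker A^*$. Hence $(\xi,\bar\lambda)=\proj_{S\times M}z_0$.

Put $y(t)=\lambda(t)-\bar\lambda$. Since $\norm{z(t)-(\xi,\bar\lambda)}$ is non-increasing and $x(t)\to\xi$, the limit $\mu=\lim\norm{y(t)}$ exists. We suppose that $\mu>0$ and show that \eqref{O} fails.

By Theorem \ref{th:rates}(ii), $\norm{x(t)-\xi}$ and $\norm{\dot x(t)}$ are at most $t^{-1/2}$ for large $t$. From $A^*y=-\dot x-(\nabla f(x)-\nabla f(\xi))$ and \eqref{calm}, we obtain
\begin{equation}\label{Ay}
\norm{A^*y(t)}\le(1+\gamma)\,\omega(t^{-1/2})\quad\text{for large }t.
\end{equation}
Since $\norm{x(t)-\xi}=o(t^{-1/2})$, we also have
\begin{equation}\label{range}
y(t)=y(0)+Av(t),\qquad v(t)=\int_0^t(x(s)-\xi)\dd s,\qquad\norm{v(t)}=o(\sqrt t).
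\end{equation}
Define
\[
r_0=1,\qquad r_{n+1}=\omega^{-1}(r_n)\le\frac{r_n}2,\qquad t_n=r_n^{-2},\qquad d_n=\log\frac{r_n}{r_{n+1}} .
\]
Then \eqref{Ay} and \eqref{range} give $\norm{A^*y(t_{n+1})}=O(r_n)$ and $\norm{v(t_n)}=o(1/r_n)$. As $y(t)\rightharpoonup0$, it follows that
\[
\ip{y(t_{n+1})}{y(t_n)}=\ip{y(t_{n+1})}{y(0)}+\ip{A^*y(t_{n+1})}{v(t_n)}\to0 .
\]
Thus $\norm{y(t_{n+1})-y(t_n)}^2\to2\mu^2$. For large $n$, the Cauchy--Schwarz inequality yields
\[
\mu^2\le\norm{y(t_{n+1})-y(t_n)}^2\le2d_n\int_{t_n}^{t_{n+1}}t\norm{\dot\lambda(t)}^2\dd t .
\]
In view of \eqref{integral}, we conclude that $\sum_n1/d_n<+\infty$.

Now let $n\ge1$ and $r=r_n\ee^{-s}\in[r_{n+1},r_n]$. Then $\omega(r)/r\ge\omega(r_n)/r_n=\ee^{d_{n-1}}$ and $\omega(r)/r\ge\omega(r_{n+1})/r=\ee^s$. Consequently,
\[
\int_{r_{n+1}}^{r_n}\frac{\mathrm dr}{r\log^2(\omega(r)/r)}\le\int_0^\infty\frac{\mathrm ds}{\max\{d_{n-1},s\}^2}=\frac2{d_{n-1}} .
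\]
Summation over $n$ contradicts \eqref{O}. Hence $\mu=0$.
\end{proof}

In the setting of \cite{N} we obtain the following statement. It also shows that (A3) is necessary for the integrability in \eqref{integral}.

\begin{corollary}\label{co:lip}
Assume {\rm(A1)} and {\rm(A2)}, and let $f$ be differentiable near $\xi$ with Lipschitz continuous gradient there. For a solution $z$ of \eqref{AH}, the following are equivalent:
\begin{itemize}
\item[(i)] $S\times M$ is non-empty;
\item[(ii)] $\int_0^\infty t\norm{\dot z(t)}^2\dd t<+\infty$;
\item[(iii)] $z(t)$ converges strongly as $t\to+\infty$.
\end{itemize}
In that case the limit is $\proj_{S\times M}z_0$.
\end{corollary}
\begin{proof}
By Theorems \ref{th:rates} and \ref{th:strong} with $\omega(r)=2r$, (i) implies (ii), (iii) and the formula for the limit. Since $\dot z(t)\to0$ by Proposition \ref{pr:nomult}, a strong limit of $z(t)$ is a zero of $T$. So (iii) implies (i).

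Assume (ii). Proposition \ref{pr:nomult} gives $L(x(t),\lambda(t))\to f(\xi)$. By \eqref{lagid}, $E(t)\le\int_t^\infty V+V(t)/\alpha$, so $E$ is integrable. By \eqref{Elow} and the Lipschitz condition, both $\norm{x(t)-\xi}$ and $\norm{A^*\lambda(t)+\nabla f(\xi)}$ are $O(\sqrt{E(t)})$. As $E$ is non-increasing, there is a constant $C$ such that, for large $s$ and all $t\ge s$,
\[
\frac12\norm{\lambda(t)-\lambda(s)}^2=\int_s^t\ip{x(\tau)-\xi}{A^*(\lambda(t)-\lambda(\tau))}\dd\tau\le C\int_s^\infty E(\tau)\dd\tau .
\]
The Cauchy criterion now gives (iii).
\end{proof}

\section{Failure of strong convergence}\label{sec4}
We now prove that \eqref{O} cannot be weakened, even if the modulus is imposed on the whole space.

\begin{theorem}\label{th:counter}
Let $\omega$ be a modulus for which \eqref{O} fails, and let $X=Y=L^2(\rl)$ and $b=0$. There exist a bounded, injective, self-adjoint operator $A$, a strongly convex and continuously differentiable function $f:X\to\rl$, and $\gamma>0$ such that
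\begin{itemize}
\item[(i)] $\norm{\nabla f(x)-\nabla f(x')}\le\gamma\,\omega(\norm{x-x'})$ for all $x,x'\in X$;
\item[(ii)] $S\times M=\{(0,0)\}$;
\item[(iii)] some solution of \eqref{AH} satisfies $\lambda(t)\rightharpoonup0$ and $\norm{\lambda(t)}\to1$ as $t\to+\infty$.
\end{itemize}
\end{theorem}

The multiplier will turn slowly through infinitely many orthogonal directions while losing little of its norm. This is the mechanism of Baillon's example \cite{Baillon}. Here the speed of turning has to be matched to $\omega$, and the coupled system has to be solved exactly. We therefore prescribe the trajectory and find $f$ afterwards by convex interpolation, a strategy that Bolte and Pauwels \cite{BP} use for other counterexamples. We rely on the following extension theorem.

\begin{theorem}[{Azagra, Le Gruyer and Mudarra \cite[Theorem 4.11]{ALM}}]\label{th:ext}
Let $\omega$ be a modulus and $\Omega$ a subset of a Hilbert space $X$. Let $\phi:\Omega\to\rl$, $G:\Omega\to X$ and $N>0$ satisfy
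\begin{equation}\label{CW}
\phi(x)-\phi(x')-\ip{G(x')}{x-x'}\ge N\int_0^{\norm{G(x)-G(x')}/N}\omega^{-1}(s)\dd s\qquad\forall x,x'\in\Omega .
\end{equation}
Then there is a differentiable convex function $\Phi:X\to\rl$ with $\Phi=\phi$ and $\nabla\Phi=G$ on $\Omega$, and with $\norm{\nabla\Phi(x)-\nabla\Phi(x')}\le8N\omega(\norm{x-x'})$ for all $x,x'\in X$.
\end{theorem}

For the rest of this section, $\omega$ is a fixed modulus violating \eqref{O}. The variables $u$ and $w$ denote logarithmic time, and $C$ denotes positive constants independent of them.

\subsection{The trajectory}
The function $\ell_*(u)=u+\log\omega(\ee^{-u})$, $u\in\rl$, is non-decreasing and at least $\log2$. It is $1$-Lipschitz because $\ell_*(u)-u$ is non-increasing. The failure of \eqref{O} means that $\int_0^\infty\ell_*^{-2}<+\infty$. Let $\ell$ be the convolution of $\ell_*$ with a smooth probability density supported in $[0,1]$. Then $\ell$ is smooth, $\ell''$ is bounded, and $\ell_*(u-1)\le\ell(u)\le\ell_*(u)$. In particular,
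\begin{equation}\label{ell}
\ell\ge\log2,\qquad0\le\ell'\le1,\qquad\int_0^\infty\frac{\mathrm du}{\ell(u)^2}<+\infty,\qquad\ee^{\ell(u)-u}\le\omega(\ee^{-u}),
\end{equation}
and $\ell(u)\to+\infty$ as $u\to+\infty$.

Fix a smooth, even, compactly supported function $\psi\ge0$ that is non-increasing on $[0,+\infty)$ and satisfies $\norm\psi=\norm{\psi'}=1$. The two normalizations are achieved by a dilation and a scalar multiple. Let $[-h,h]$ contain the support of $\psi$, and put $k(\tau)=\ip{\psi}{\psi(\cdot-\tau)}$. Then $0\le k\le1$, $k(0)=1$, $k'(0)=0$ and $k''(0)=-1$. For $\tau\ge0$,
\begin{equation}\label{kprime}
k'(\tau)=\ip{\psi'}{\psi(\cdot-\tau)}=\int_0^\infty\psi'(\zeta)\big(\psi(\zeta-\tau)-\psi(\zeta+\tau)\big)\dd\zeta\le0 .
\end{equation}
Choose $\tau_0>0$ such that $-k'(\tau)\ge0.9\,\tau$ on $[0,\tau_0]$, and set
\[
K=\frac1{1-k(\tau_0)},\qquad\theta=\frac{8h}\ell,\qquad\sigma(u)=\int_0^u\theta,\qquad\rho(u)=\exp\Big(K\int_u^\infty\theta^2\Big).
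\]
By \eqref{ell}, $\theta$ and $\rho$ are non-increasing, and $|\theta'|+|\theta''|\le C\theta^2$. As $u\to+\infty$, we have $\theta(u)\to0$, $\rho(u)\to1$ and $\theta(u+1)/\theta(u)\to1$. Since $\ell(u)\le\ell(0)+|u|$, the function $\sigma$ is an increasing bijection of $\rl$.

The multiplier will follow the curve
\[
y(u)=\rho(u)\,\psi(\cdot-\sigma(u))\in L^2(\rl),\qquad u\ge0 .
\]
Its derivative is $y'(u)=-\rho(u)\big(\theta(u)\psi'+K\theta(u)^2\psi\big)(\cdot-\sigma(u))$. Hence
\begin{equation}\label{ybounds}
\norm{y'}^2=\rho^2\theta^2(1+K^2\theta^2)\ge\theta^2,\qquad\norm{y''}+\norm{y'''}\le C\theta^2 .
\end{equation}
In particular, $\norm{y'}$ is non-increasing and $\norm{y'(u)}/\theta(u)\to1$.

Let $A$ be the operator of multiplication by
\[
a(\zeta)=\min\big\{1,\exp\big(-\sigma^{-1}(\zeta-h)\big)\big\}.
\]
It is bounded, injective and self-adjoint. The function $y(u)$ and its derivatives in $u$ are supported in $I_u=[\sigma(u)-h,\sigma(u)+h]$. Because $\theta$ is non-increasing,
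\[
\sigma(u)-\sigma(u-\ell(u)/4)\ge\theta(u)\ell(u)/4=2h .
\]
So $u-\ell(u)/4\le\sigma^{-1}(\zeta-h)\le u$ for $\zeta\in I_u$, which gives
\begin{equation}\label{abounds}
\ee^{-u}\le a\le\ee^{-u+\ell(u)/4}\quad\text{on }I_u,\qquad u\ge0 .
\end{equation}
Finally, define
\begin{equation}\label{pqg}
p(u)=\ee^{-2u}\,\frac{y'(u)}a,\qquad q(u)=\ee^{-2u}p'(u),\qquad g(u)=-q(u)-Ay(u).
\end{equation}
These will be the primal variable, its velocity, and the gradient of $f$ along the trajectory. They are smooth curves in $L^2(\rl)$, as $1/a$ is locally bounded. By \eqref{ybounds} and \eqref{abounds},
\begin{equation}\label{pointwise}
\begin{gathered}
\norm{p(u)}+\norm{p'(u)}+\norm{p''(u)}\le C\ee^{-u}\theta(u),\qquad
\norm{q(u)}+\norm{q'(u)}\le C\ee^{-3u}\theta(u),\\
\norm{g(u)}+\norm{g'(u)}\le C\ee^{-u+\ell(u)/4}.
\end{gathered}
\end{equation}
Since $\ell'\le1$, both $p(u)$ and $g(u)$ tend to zero as $u\to+\infty$.

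For $u,w\ge0$ we abbreviate
\[
m=\min\{u,w\},\quad\delta=\min\{1,|u-w|\},\quad Q=\ee^{-2m}\theta(m)^2\delta^2,\quad P=\ee^{-m+\ell(m)/4}\delta .
\]
Note that $\sqrt Q\le CP$. Let $I$ be the interval with endpoints $u$ and $w$. For $s\in I$ we have $\theta(s)\le\theta(m)$ and $\ell(s)\le\ell(m)+s-m$. Integrating \eqref{pointwise} therefore gives
\begin{equation}\label{increments}
\int_I\norm{p'}\le C\sqrt Q,\qquad\int_I\norm{q'}\le C\ee^{-2m}\sqrt Q,\qquad\int_I\norm{g'}\le CP .
\end{equation}

\subsection{The objective function}
If $\nabla f(p(u))=g(u)$, then $f(p(u))$ must equal $F(u)=\int_0^u\ip{g(s)}{p'(s)}\dd s$ up to a constant. The corresponding Bregman distance is
\[
B(u,w)=F(u)-F(w)-\ip{g(w)}{p(u)-p(w)}=\int_w^u\ip{g(s)-g(w)}{p'(s)}\dd s .
\]

\begin{lemma}\label{lm:breg}
There exist $c>0$ and $u_1\ge0$ such that $B(u,w)\ge cQ$ for all $u,w\ge u_1$.
\end{lemma}
\begin{proof}
Write $B=B_0+B_1$, where $B_0$ and $B_1$ are the contributions of $-Ay$ and $-q$ to $g$. By \eqref{increments}, $|B_1|\le C\ee^{-2m}Q$. It is therefore enough to prove the claim for $B_0$. Since $A$ is self-adjoint and $Ap(s)=\ee^{-2s}y'(s)$, integration by parts gives
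\begin{equation}\label{B0}
B_0=\ee^{-2u}J+\int_w^u\ee^{-2s}\norm{y'(s)}^2\dd s,\qquad J=\ip{y'(u)}{y(w)-y(u)} .
\end{equation}
Take $u_1$ so large that $\theta(s+1)\ge0.9\,\theta(s)$ and $\norm{y'(s)}^2\le1.2\,\theta(s)^2$ for all $s\ge u_1$. The claim is trivial for $u=w$, and three cases remain.

\emph{Case 1: $w<u$.} As $\norm{y'}$ is non-increasing, $J\ge-\int_w^u\norm{y'(s)}^2\dd s$. Hence
\begin{align*}
B_0&\ge\int_w^u(\ee^{-2s}-\ee^{-2u})\norm{y'(s)}^2\dd s\\
&\ge\ee^{-2w}\theta(w+1)^2\int_0^\delta(\ee^{-2s}-\ee^{-2\delta})\dd s\ge0.81\,\ee^{-2}Q .
\end{align*}
The last step uses $\ee^{-2s}-\ee^{-2\delta}\ge2\ee^{-2}(\delta-s)$ for $0\le s\le\delta\le1$.

In the other two cases $m=u<w$, and we write $\theta$ for $\theta(u)$. By \eqref{B0} and the monotonicity of $\norm{y'}$,
\begin{equation}\label{forward}
\ee^{2u}B_0\ge J-\frac{1-\ee^{-2(w-u)}}2\norm{y'(u)}^2 .
\end{equation}

\emph{Case 2: $u<w\le u+1$.} Here $\delta=w-u$. Taylor's formula and \eqref{ybounds} give $J\ge\delta\norm{y'(u)}^2-C\theta^3\delta^2$. Moreover, $\delta-(1-\ee^{-2\delta})/2\ge\ee^{-2}\delta^2$. Thus \eqref{forward} yields $B_0\ge(\ee^{-2}-C\theta)Q$. This is at least $\ee^{-2}Q/2$ once $u_1$ is large enough.

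\emph{Case 3: $w>u+1$.} Here $\delta=1$ and $\tau=\sigma(w)-\sigma(u)\ge0.9\,\theta$. Using \eqref{kprime}, $0\le k\le1$ and $1\le\rho(w)\le\rho(u)$, we find
\begin{align*}
J&=-\rho(u)\rho(w)\,\theta k'(\tau)+K\theta^2\rho(u)\big(\rho(u)-\rho(w)k(\tau)\big)\\
&\ge-\theta k'(\tau)+K\theta^2(1-k(\tau)).
\end{align*}
Both terms in the last line are non-negative. If $\tau\le\tau_0$, the first is at least $0.81\,\theta^2$. If $\tau>\tau_0$, the second is at least $\theta^2$ by the choice of $K$. So \eqref{forward} gives $B_0\ge(0.81-0.6)Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counter}]
For distinct $u,w\ge u_1$, Lemma \ref{lm:breg} gives
\[
\ip{g(u)-g(w)}{p(u)-p(w)}=B(u,w)+B(w,u)>0 .
\]
Hence $p$ is injective on $[u_1,+\infty)$. By \eqref{increments}, we can fix $\alpha\in(0,1]$ such that $\alpha\norm{p(u)-p(w)}^2\le cQ$ for all $u,w\ge0$. For $u\ge u_1$, define
\[
\phi(p(u))=F(u)-\frac\alpha2\norm{p(u)}^2,\qquad G(p(u))=g(u)-\alpha p(u).
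\]
For $x=p(u)$ and $x'=p(w)$, the left-hand side of \eqref{CW} equals
\[
B(u,w)-\frac\alpha2\norm{p(u)-p(w)}^2\ge\frac c2Q .
\]

By \eqref{increments} again, there is $N>0$, independent of $u$ and $w$, such that $\norm{G(x)-G(x')}\le NP$. From \eqref{ell} we have $P\le\ee^{\ell(m)-m}\le\omega(\ee^{-m})$. As $\omega^{-1}(s)/s$ is non-decreasing,
\[
\omega^{-1}(P)\le P\,\frac{\ee^{-m}}{\omega(\ee^{-m})}\le P\ee^{-\ell(m)} .
\]
The right-hand side of \eqref{CW} is thus at most
\[
NP\,\omega^{-1}(P)\le NP^2\ee^{-\ell(m)}=\frac N{64h^2}\,\ell(m)^2\ee^{-\ell(m)/2}\,Q .
\]
Since $\ell(m)\to+\infty$, there is $u_0\ge u_1$ such that this is at most $cQ/2$ whenever $m\ge u_0$. So \eqref{CW} holds on $\Omega=p([u_0,+\infty))$.

Let $\Phi$ be given by Theorem \ref{th:ext}, and put $f=\Phi+\frac\alpha2\norm{\cdot}^2$. This function is $\alpha$-strongly convex and satisfies (i) with $\gamma=8N+1$. We have $\nabla f(p(u))=g(u)$ for $u\ge u_0$. Letting $u\to+\infty$ shows that $\nabla f(0)=0$, so $(0,0)$ is a saddle point. It is the only one because $A=A^*$ is injective. This proves (ii).

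Finally, let $u(t)=\frac12\log(\ee^{2u_0}+2t)$, so that $\dot u=\ee^{-2u}$. Set $x(t)=p(u(t))$ and $\lambda(t)=y(u(t))$. By \eqref{pqg},
\[
\dot x=q(u)=-\nabla f(x)-A^*\lambda,\qquad\dot\lambda=\ee^{-2u}y'(u)=Ax .
\]
Thus $(x,\lambda)$ solves \eqref{AH}. We have $\norm{\lambda(t)}=\rho(u(t))\to1$, and $\lambda(t)\rightharpoonup0$ because $\sigma(u(t))\to+\infty$. This proves (iii).
\end{proof}

\begin{remark}
Take a modulus equal to $r\exp(\log^{2/3}(1/r))$ near zero. Theorem \ref{th:counter} then gives a single counterexample whose gradient is H\"older continuous on bounded sets with every exponent less than one.
\end{remark}

\section{Structured convex minimization}\label{sec5}
Let $X_1$, $X_2$ and $Y$ be real Hilbert spaces. For $i=1,2$, let $f_i:X_i\to\rl\cup\{+\infty\}$ satisfy (A1) and let $A_i:X_i\to Y$ be bounded and linear. The problem
\[
\inf\,\{f_1(x_1)+f_2(x_2)\mid A_1x_1+A_2x_2=b\}
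\]
leads to the system
\begin{equation}\tag{GAH}\label{GAH}
\begin{cases}
\dot x_i+\partial f_i(x_i)+A_i^*\lambda\ni0\quad(i=1,2),\\
\dot\lambda+b-A_1x_1-A_2x_2=0.
\end{cases}
\end{equation}
The next statement strengthens \cite[Theorem 5.3]{N}.

\begin{corollary}
Suppose that the Lagrangian of this problem has a saddle point $(\xi_1,\xi_2,\eta)$. Along every solution of \eqref{GAH}, the primal-dual gap and the velocity are $o(1/t)$. Suppose further that each $f_i$ is differentiable near $\xi_i$ and satisfies \eqref{calm} there, for a common modulus obeying \eqref{O}. Then every solution converges strongly to the saddle point nearest to its initial value.
\end{corollary}
\begin{proof}
Apply Theorems \ref{th:rates} and \ref{th:strong} on $X=X_1\times X_2$, with $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ and $A(x_1,x_2)=A_1x_1+A_2x_2$.
\end{proof}

\section{Examples}\label{sec6}
We close with two examples on the optimality of Theorem \ref{th:rates}. In both of them $\nabla f$ is Lipschitz continuous, $\alpha=1$, $b=0$, and the origin is the only saddle point.

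\begin{example}[The rates $o(1/t)$]
Let $X=Y$ be the space of square-summable sequences indexed by $n\ge2$. Let $f(x)=\norm x^2/2$ and $(Ax)_n=\frac{\sqrt{n-1}}nx_n$. For every $(c_n)\in Y$, a solution of \eqref{AH} is given by
\[
x_n(t)=-\frac{c_n}{\sqrt{n-1}}\,\ee^{-t/n},\qquad\lambda_n(t)=c_n\ee^{-t/n}.
\]
Its primal-dual gap is $\Gamma(t)=\norm{x(t)}^2/2$. Keeping only the $n$-th coordinate at time $t=n$, we get
\[
n\,\Gamma(n)\ge\frac{c_n^2}{2\ee^2},\qquad n\norm{\dot z(n)}\ge\frac{|c_n|}{\ee}.
\]
Let $\kappa$ be any function with $\kappa(t)\to+\infty$. Choose integers $2\le n_1<n_2<\cdots$ with $\kappa(n_j)\ge j^3$. Put $c_{n_j}=1/j$, and $c_n=0$ for all other $n$. Then
\[
\limsup_{t\to+\infty}\,t\,\kappa(t)\,\Gamma(t)=\limsup_{t\to+\infty}\,t\,\kappa(t)\norm{\dot z(t)}=+\infty .
\]
So neither rate can be improved by any diverging factor, even for this one quadratic problem.
\end{example}

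\begin{example}[The leading term $R/\varepsilon$]
Let $X=Y=\rl$, $A=1$ and $0<\varepsilon<1/2$. Take
\[
f(x)=\frac{x^2}2+\frac{\min\{x+\varepsilon,0\}^2}{2\varepsilon^2},\qquad z_0=(-\varepsilon,1).
\]
Then $R=\sqrt{1+\varepsilon^2}$ and $E(0)=1-\varepsilon+3\varepsilon^2/2\le1$. Consider the rectangle $[-\varepsilon-\varepsilon^2,-\varepsilon]\times[\varepsilon,1]$. In it we have $-\varepsilon-\varepsilon^2\le\dot\lambda\le-\varepsilon$. On its left side $\dot x>0$, and on its right side $\dot x=\varepsilon-\lambda<0$ as long as $\lambda>\varepsilon$. The solution therefore stays in the rectangle until $\lambda=\varepsilon$. In particular, $\norm{\dot z(t)}\ge\varepsilon$ at the time
\[
t=\frac{1-\varepsilon}{\varepsilon+\varepsilon^2}=\frac R\varepsilon-O(1)\qquad(\varepsilon\downarrow0).
\]
Hence the bound \eqref{time} is attained up to an additive term $O(\log(1/\varepsilon))$.
\end{example}

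\end{document}
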